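# A Direct Proof of the Advantage of Bayesianism in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative offline reinforcement learning (RL) optimizes against the worst plausible model, whereas Bayesian offline RL averages over a posterior. Ni et al. (2026a) compare the two principles in an existence theorem, which bounds the Bayesian advantage from below in terms of robust and Bayesian concentrability. Their proof uses a simulation lemma, a maximum-likelihood bound, and a hypothesis-testing lower bound. We prove the theorem, with the same constants, by solving a two-armed bandit with three candidate models exactly. The proof consists of two short calculations and invokes no external result. It covers every discount factor, every realization of the dataset, and every choice of optimal history-dependent policies. The posterior comes from Bayes' rule, and the lower bound can be made strictly positive.

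## 1. Introduction

An offline RL agent must choose a policy from logged data, which usually leave part of the environment undetermined (Levine et al., 2020). A *conservative* agent responds by maximizing its worst-case return over the models that fit the data (Uehara & Sun, 2022). A *Bayesian* agent maximizes its posterior expected return, and may try an unfamiliar action at test time and react to the outcome (Duff, 2002; Ghosh et al., 2022).

Ni et al. (2026a, Theorem 1) quantify how much better the second agent can be. For $\gamma>1/2$, their theorem asserts that there are a dataset, an uncertainty set, and a posterior for which, with some positive probability, the Bayesian advantage exceeds an explicit expression in the coverage of the optimal policies. To our knowledge, theirs is the only earlier proof. It bounds the Bayesian sub-optimality through a simulation lemma for history-dependent policies and a PAC bound for maximum likelihood. It bounds the robust sub-optimality through a reduction to binary testing and a KL expansion.

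These tools apply to all MDPs or to all estimators, while the theorem concerns two agents on one instance. We choose the instance so that both agents can be written down. **The robust agent reproduces the behavior policy**, which makes its concentrability exactly one. **The Bayesian agent identifies the best arm in one pull**, and loses nothing in the true environment. The advantage is therefore a constant, whereas the required lower bound is at most of order $|\mathcal D|^{-1/2}$.

## 2. Background on Offline RL

We use the notation of Ni et al. (2026a). A model $m$ assigns to each state-action pair a joint law $m(s,a)$ of the reward and the next state, with rewards in $[-r_{\max},r_{\max}]$. Policies may be randomized and may depend on all past states, actions, and rewards. For $\gamma\in(0,1)$, the return and the occupancy measure of a policy $\pi$ are

$$
J(\pi,m)=\mathbb E_{\pi,m}\Big[\sum_{t\ge0}\gamma^t r_{t+1}\Big],
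\qquad
d^\pi_m(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,m}(s_t=s,a_t=a).
$$

The dataset $\mathcal D$ contains $|\mathcal D|$ transitions from the true model $m^*$, with state-action distribution $\beta$.

**Conservative and Bayesian principles.** Given an uncertainty set $\mathfrak M_{\mathcal D}$ and a posterior $\mathbb P_{\mathcal D}$, the ideal, robust-optimal, and Bayes-optimal policies are, respectively,

$$
\begin{aligned}
\pi^*(m^*)&\in\arg\max_\pi J(\pi,m^*),\\
\pi^*(\mathfrak M_{\mathcal D})&\in\arg\max_\pi\min_{m\in\mathfrak M_{\mathcal D}}J(\pi,m),\\
\pi^*(\mathbb P_{\mathcal D})&\in\arg\max_\pi\mathbb E_{m\sim\mathbb P_{\mathcal D}}[J(\pi,m)].
\end{aligned}
$$

The advantage of Bayesianism is measured in the true model:

$$
\Delta_{\mathbb P_{\mathcal D},\mathfrak M_{\mathcal D}}(m^*)
=J(\pi^*(\mathbb P_{\mathcal D}),m^*)-J(\pi^*(\mathfrak M_{\mathcal D}),m^*).
$$

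**Concentrability coefficients.** Let $e_m(s,a)=\mathrm{TV}(m(s,a),m^*(s,a))^2$ be the squared total variation error of $m$. The robust and Bayesian coefficients are

$$
\mathcal C(\pi)=\sup_{m\in\mathfrak M_{\mathcal D}}\frac{\mathbb E_{d^\pi_m}[e_m]}{\mathbb E_\beta[e_m]},
\qquad
\mathcal C_{\rm Bayes}(\pi)=\frac{\mathbb E_{m\sim\mathbb P_{\mathcal D}}\mathbb E_{d^\pi_m}[e_m]}{\mathbb E_{m\sim\mathbb P_{\mathcal D}}\mathbb E_\beta[e_m]}.
\tag{1}
$$

The term $m=m^*$ in the supremum is $0/0$, and we omit it. Assigning it the value $0$ or $1$ would not affect the proof. No other denominator vanishes in our example.

## 3. An Exactly Solvable Example

**The bandit models.** There is one state, there are two arms $\mathcal A=\{0,1\}$, and there is no termination. In model $m$, arm $a$ pays $r_{\max}$ with probability $p_a(m)$ and pays $0$ otherwise. Fix any $\epsilon\in(0,1/2)$, put $q=1/2-\epsilon$, and let $\mathfrak M_{\mathcal D}=\{m^*,m^+,m^-\}$ be as follows.

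| Model | $p_0$ | $p_1$ | Best arm | $e_m(0)$ | $e_m(1)$ |
|---|---|---|---|---|---|
| $m^*$ (true) | $1/2$ | $1$ | $1$ | $0$ | $0$ |
| $m^+$ | $q$ | $1$ | $1$ | $\epsilon^2$ | $0$ |
| $m^-$ | $q$ | $0$ | $0$ | $\epsilon^2$ | $1$ |

**The dataset.** As in the bandit experiment of Ni et al. (2026a, Section 3), the behavior policy always pulls arm $0$. The dataset consists of $n$ such pulls in $m^*$. Hence $\beta(0)=1$, whether $\beta$ is read as the empirical or the population distribution.

**The posterior.** Take any prior that gives positive weight to all three models and satisfies $\eta:=\mathbb P(m=m^-\mid m\ne m^*)\le1/2$. The uniform prior is one example. Let $\mathbb P_{\mathcal D}$ be the posterior given by Bayes' rule.

Each model gives every realization of $\mathcal D$ positive likelihood, so $m^*\in\operatorname{supp}(\mathbb P_{\mathcal D})=\mathfrak M_{\mathcal D}$. Since $m^+$ and $m^-$ agree on arm $0$, their likelihoods are equal and their relative weights do not change. Thus, for every realization,

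$$
\mathbb P_{\mathcal D}(m=m^-\mid m\ne m^*)=\eta,
\qquad
w:=\mathbb P_{\mathcal D}(m^-)<\tfrac12.
\tag{2}
$$

## 4. Proof of the Advantage of Bayesianism

**Theorem 1.** *Let $\gamma\in(0,1)$, $\delta_0\in(0,1)$, and $r_{\max}>0$. Consider the example of Section 3 with*

$$
|\mathcal D|=n>\frac{256\ln(3/\delta_0)}{(1-\gamma)^2}.
\tag{3}
$$

*For every realization of $\mathcal D$ and every choice of the three optimal policies, we have $m^*\in\operatorname{supp}(\mathbb P_{\mathcal D})\subseteq\mathfrak M_{\mathcal D}$ and*

$$
\Delta_{\mathbb P_{\mathcal D},\mathfrak M_{\mathcal D}}(m^*)>
\frac{8r_{\max}}{(1-\gamma)^2}\sqrt{\frac{\ln(|\mathfrak M_{\mathcal D}|/\delta_0)}{|\mathcal D|}}
\left(\sqrt{\mathcal C(\pi^*(\mathfrak M_{\mathcal D}))}
-\sqrt{\max\big(\mathcal C_{\rm Bayes}(\pi^*(m^*)),\,\mathcal C_{\rm Bayes}(\pi^*(\mathbb P_{\mathcal D}))\big)}\right).
\tag{4}
$$

*The inequality remains true if the subtracted term is deleted. If $\eta\le\epsilon^2/4$, the factor in parentheses lies in $[1/2,1]$, so the right-hand side is strictly positive.*

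*Proof.* The support condition was checked in Section 3. Both sides of (4) are proportional to $r_{\max}$, so we take $r_{\max}=1$ throughout this section. Lemmas 1 and 2 below give

$$
\Delta_{\mathbb P_{\mathcal D},\mathfrak M_{\mathcal D}}(m^*)
=\frac1{2(1-\gamma)}
>\frac{8}{(1-\gamma)^2}\sqrt{\frac{\ln(3/\delta_0)}{n}},
$$

where the inequality is a rearrangement of (3). The same lemmas show that the first square root in the parentheses of (4) equals $1$, and that the second lies in $[0,\sqrt\eta/\epsilon]$. All claims follow. ∎

*Remark 1.* Theorem 1 of Ni et al. (2026a) asserts, for $\gamma>1/2$, that some instance satisfies the support condition and obeys (4) with probability at least $\delta_0$, for some $\delta_0>0$. The theorem above implies this, since its conclusion holds with probability one.

### 4.1 What Does the Bayesian Agent Do?

**Lemma 1 (Bayesian return and coverage).** *Every Bayes-optimal policy has return $1/(1-\gamma)$ in $m^*$. Every Bayes-optimal or ideal policy $\pi$ satisfies $\mathcal C_{\rm Bayes}(\pi)\le\eta/\epsilon^2$.*

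*Proof.* **Step 1: The policy.** Maximizing the posterior expected return is the same as minimizing $\sum_{t\ge0}\gamma^tL_t$, where

$$
L_t=\mathbb E_{m\sim\mathbb P_{\mathcal D}}\,\mathbb E_{\pi,m}\big[\max_a p_a(m)-p_{a_t}(m)\big]\ge0
$$

is the expected loss at time $t$. The first action is independent of $m$. By (2), starting with arm $1$ loses $wq<1/4$, and starting with arm $0$ loses at least $(1-w)/2>1/4$. So $L_0$ is minimized only by starting with arm $1$.

The reward from this pull reveals the best arm: it is arm $1$ after a success and arm $0$ after a failure. Playing that arm afterwards gives $L_t=0$ for all $t\ge1$.

This policy minimizes all the $L_t$ simultaneously, so every Bayes-optimal policy must do so too. In particular, every Bayes-optimal policy almost surely pulls arm $1$ forever in both $m^*$ and $m^+$. Its return in $m^*$ is $1/(1-\gamma)$.

**Step 2: The coefficient.** An ideal policy also pulls arm $1$ forever in $m^*$. It does the same in $m^+$, because arm $1$ has the same law there. For either kind of policy, only $m^-$ therefore contributes to the numerator of $\mathcal C_{\rm Bayes}$. Using $e_{m^-}\le1$, $\mathbb E_\beta[e_{m^\pm}]=\epsilon^2$, and (2), we obtain

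$$
\mathcal C_{\rm Bayes}(\pi)\le\frac{\mathbb P_{\mathcal D}(m^-)}{\epsilon^2\,\mathbb P_{\mathcal D}(m\ne m^*)}=\frac{\eta}{\epsilon^2}.\qquad∎
$$

### 4.2 What Does the Robust Agent Do?

**Lemma 2 (Robust return and coverage).** *Every robust-optimal policy $\pi$ has return $1/(2(1-\gamma))$ in $m^*$ and satisfies $\mathcal C(\pi)=1$.*

*Proof.* Always pulling arm $0$ earns at least $q/(1-\gamma)$ in each model. On the other hand, any policy satisfies

$$
J(\pi,m^-)=q\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,m^-}(a_t=0)\le\frac{q}{1-\gamma}.
$$

A robust-optimal policy must attain equality, so it almost surely never pulls arm $1$ in $m^-$.

Since $0<q<1$, every finite sequence of rewards from arm $0$ has positive probability in $m^-$. The policy thus chooses arm $0$ after every such sequence, and so it never pulls arm $1$ in any of the three models. Its return in $m^*$ is $1/(2(1-\gamma))$. Moreover, $d^\pi_m=\beta$ for every $m$, which gives $\mathcal C(\pi)=1$ in (1). ∎

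## 5. Discussion

The proof is complete. The following observations describe the scope of the example.

**Do all three models fit the data?** They do when $\epsilon$ is small, and condition (3) places no restriction on $\epsilon$. The likelihood ratio of $m^\pm$ to $m^*$ always lies between $(1-2\epsilon)^n$ and $(1+2\epsilon)^n$. For $\epsilon\le1/(4n)$, it lies in $[1/2,2]$. Every model is then within $\ln 2$ of the best log-likelihood in the class. A likelihood-ratio uncertainty set of the kind used by Uehara & Sun (2022), with at least this much slack, retains all three.

**Why three models?** The model $m^-$ keeps the robust agent on the logged arm. The model $m^+$ adds to the denominator of $\mathcal C_{\rm Bayes}$ without adding to its numerator, which allows the right-hand side of (4) to be positive. In the two-model instance of Ni et al. (2026a, Lemma 2), the robust agent stays on the arm where the models agree, by the argument of our Lemma 2. Its coefficient is then zero under our convention, so the right-hand side cannot be positive there.

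**Can the behavior policy cover both arms?** Yes, as it does in the original construction. Draw the logged actions independently from the population distribution with $\beta(1)=b:=(1-\delta_0)/n$. With probability $(1-b)^n\ge\delta_0$, arm $1$ is absent from $\mathcal D$. On this event, the posterior and the optimal policies are as before.

The denominators in (1) are now formed from $\mathbb E_\beta[e_{m^+}]=(1-b)\epsilon^2$ and $\mathbb E_\beta[e_{m^-}]=(1-b)\epsilon^2+b$. The robust coefficient in (4) becomes $1/(1-b)$, and the two Bayesian coefficients are at most $\eta/((1-b)\epsilon^2)$. Hence (4) holds on this event whenever $n(1-b)=n-1+\delta_0$ exceeds the threshold in (3). Its right-hand side is again positive for $\eta<\epsilon^2$.

**Conclusion.** The existence theorem follows from computing two policies on one bandit. Ni et al. (2026a, Lemma 1) also state an upper bound on Bayesian sub-optimality for general MDPs, which we neither use nor reprove. In our example that sub-optimality is zero. The result remains an existence statement: if the true model were $m^-$, the Bayesian agent would trail the robust one by $q\,r_{\max}$, the cost of its single exploratory pull.

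## A. Related Work

**Bayesian offline RL.** The closest work is Ni et al. (2026a), to whom inequality (4) and the Bayesian coefficient are due. Their robust coefficient adapts that of Uehara & Sun (2022). Their proof takes its likelihood bound from Agarwal et al. (2020) and follows Li et al. (2024) for its testing argument. The dataset that covers only one arm is also theirs. They study it experimentally, but use a different instance in the proof to avoid infinite concentrability. Our addition is the pair $m^\pm$ with a common small error on the logged arm. This keeps the coefficients finite and makes the bounds on them independent of the observed rewards.

Ghosh et al. (2022) describe the strategy of trying an uncertain option and falling back if it fails, and they separate adaptive from Markov policies under the Bayesian objective. Here both agents may use history, and they are compared in the true model. Fellows et al. (2025) bound the regret of the Bayes-optimal policy by a posterior information loss. Ni et al. (2026b) argue for adaptability as a goal of offline RL and cite the earlier bandit illustrations.

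**Experimentation in bandits.** The policy in Lemma 1 is an especially simple case of the stopping rules known from one-armed bandits (Bradt et al., 1956; Berry & Fristedt, 1979). The reluctance to experiment seen in Lemma 2 is familiar from the study of ambiguity aversion (Battigalli et al., 2019; Pourbabaee, 2021) and of pessimism in offline-to-online bandits (Sentenac et al., 2025). We claim neither phenomenon as new.
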